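# Closing the Eigengap: A Short Proof of a Perturbation Bound for Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the bound of Song, Smola, Gretton and Borgwardt on the change in kernel k-means clustering when the kernel matrix is perturbed. As in the original, the perturbation may be of any size, and the two eigengaps by which the bound divides must be positive. The proof lowers the leading eigenvalues of the kernel matrix until the gap closes. The leading eigenvectors still solve the spectral relaxation, and this fact and the triangle inequality give the bound. The same step gives a modified bound for structured label kernels, under a corresponding eigengap condition.

## 1 Introduction

Given a kernel matrix on $m$ observations, kernel k-means seeks the partition into $c$ clusters whose labels depend most strongly on the data. Song et al. (2007a, Theorem 1) bound the distance between two partitions obtained before and after a perturbation of this matrix. They defer the proof to a technical report (Song et al., 2007b), which we have not seen.

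The shortest existing route to their theorem that we know combines the triangle inequality with a *curvature inequality*: a projector that nearly maximizes the dependence is close to the maximizer. The rank one case goes back to Eckart (1930), and Meilă (2006) proved a version for k-means partitions. Vu & Lei (2013, Lemma 4.2) proved it for general projectors. It also follows quickly from an identity of Reiß & Wahl (2020), or from an operator inequality used in mathematical physics (Bach et al., 1999; Frank et al., 2011). These arguments sharpen the maximum principle of Fan (1949) by computing the shortfall from the maximum and estimating it.

In this paper we show that the shortfall need not be computed. It is enough to apply the plain maximum principle to a different matrix, the kernel matrix with its eigengap removed. We include the three-line proof of the principle, so the argument assumes only the spectral theorem and the triangle inequality.

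The theorem and the curvature inequality are not new; our contribution is the derivation. Subtracting principal components from a matrix is the deflation of Hotelling (1933). Studying an optimum through changes of the objective that preserve it is familiar from linear programming (Mangasarian, 1979). We have not seen these ideas used for the curvature inequality, although so elementary a step may be folklore.

## 2 Dependence and Distance

For real symmetric matrices, write $\langle X,Y\rangle=\operatorname{tr}(XY)$ and let $\|X\|$ be the Frobenius norm. All projectors are orthogonal. Let $2\le c\le m$, let $H=I-\mathbf 1\mathbf 1^\top/m$, and let $K=HKH$ be a centered $m\times m$ kernel matrix.

A clustering into $c$ nonempty clusters is represented by its normalized partition matrix $P$, whose columns are the cluster indicators scaled to unit length. Its k-means label kernel is $L=PP^\top$, and its dependence on the data is $\mathcal D=\langle K,L\rangle$. The distance between two such clusterings is $\epsilon=\|L-\tilde L\|^2$.

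The matrix $L$ is a projector of rank $c$ with $L\mathbf 1=\mathbf 1$. Hence
$$C=HLH=L-\mathbf 1\mathbf 1^\top/m$$
is a projector of rank $c-1$. With $\tilde C$ defined in the same way,
$$\mathcal D=\langle K,C\rangle,\qquad \epsilon=\|C-\tilde C\|^2. \tag{1}$$

## 3 The Spectral Relaxation

The spectral relaxation of k-means (Zha et al., 2001; Ding & He, 2004) replaces $C$ by an arbitrary projector of the same rank. Leading eigenvectors solve the relaxed problem, even when eigenvalues are tied.

**Lemma 1 (Fan, 1949)** *Let the symmetric matrix $M$ have orthonormal eigenvectors $u_1,\dots,u_m$ with eigenvalues $\nu_1\ge\dots\ge\nu_m$. Let $E$ project onto the span of $u_1,\dots,u_r$. Then $\langle M,E-Q\rangle\ge0$ for every projector $Q$ of rank $r$.*

**Proof** Since $\operatorname{tr}(E-Q)=0$,
$$\langle M,E-Q\rangle=\sum_i(\nu_i-\nu_r)\;u_i^\top(E-Q)u_i .$$
As $0\le u_i^\top Qu_i\le1$, both factors are nonnegative for $i\le r$, and both are nonpositive for $i>r$. ∎

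## 4 Stability under Perturbation

Let $K$ and $\tilde K=K-\Delta$ be centered kernel matrices. Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $K$, and let the columns of $U$ be its first $c-1$ orthonormal eigenvectors. Put
$$g=\lambda_{c-1}-\lambda_c,\qquad E=UU^\top,\qquad \mathcal D^\circ=\langle K,E\rangle .$$
A tilde marks the corresponding quantity for $\tilde K$ and $\tilde P$. Finally, put $\eta=\langle\Delta,\tilde E\rangle$.

**Theorem 2 (Song et al., 2007a)** *Suppose $g,\tilde g>0$, and let $P,\tilde P$ be any two clusterings into $c$ nonempty clusters, with k-means label kernels. Then the numbers*
$$\delta=\frac{\mathcal D^\circ-\mathcal D}{g},\qquad 
\tilde\delta=\frac{\tilde{\mathcal D}^\circ-\tilde{\mathcal D}}{\tilde g},\qquad 
\gamma=\frac{\mathcal D^\circ-\tilde{\mathcal D}^\circ-\eta}{g}$$
*are nonnegative, and*
$$\epsilon\le2\Big(\sqrt\delta+\sqrt{\tilde\delta}+\sqrt\gamma\Big)^2. \tag{2}$$

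**Proof** The eigenvectors of $K$ are eigenvectors of $K-gE$, and their eigenvalues remain in order:
$$\lambda_1-g\ \ge\dots\ge\ \lambda_{c-1}-g\ =\ \lambda_c\ \ge\dots\ge\ \lambda_m .$$
So Lemma 1 gives $\langle K-gE,\,E-Q\rangle\ge0$ for every projector $Q$ of rank $c-1$. Since $\|Q\|=\|E\|$, this reads
$$\langle K,E-Q\rangle/g\ \ge\ \langle E,E-Q\rangle=\tfrac12\|E-Q\|^2. \tag{3}$$
The left side is $\delta$ for $Q=C$. It is $\gamma$ for $Q=\tilde E$, because $\tilde{\mathcal D}^\circ+\eta=\langle K,\tilde E\rangle$. In the same inequality for $\tilde K$, it is $\tilde\delta$ for $Q=\tilde C$. Thus all three numbers are nonnegative, and
$$\sqrt\epsilon\ \le\ \|C-E\|+\|E-\tilde E\|+\|\tilde E-\tilde C\|\ \le\ \sqrt{2\delta}+\sqrt{2\gamma}+\sqrt{2\tilde\delta}. \tag{4}$$
Squaring gives (2). ∎

The proof does not need the clusterings to be optimal, $\Delta$ to be small, or the kernel matrices to be positive semidefinite. The constant is best possible: $K=C$ and $\tilde K=\tilde C$ give $\delta=\tilde\delta=0$ and $\epsilon=2\gamma$.

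## 5 Relation to Earlier Proofs

The path $C,E,\tilde E,\tilde C$ in (4) is implicit in the statement of Song et al. (2007a). The comparison therefore concerns the curvature inequality (3).

**What is removed** Fix $\mu\in[\lambda_c,\lambda_{c-1}]$, and let $u_i$ be the eigenvectors of $K$. The argument of Reiß & Wahl (2020, Lemma 2.6 and (2.20)–(2.21) of the arXiv version) first establishes
$$\langle K,E-Q\rangle=\sum_{i<c}(\lambda_i-\mu)\|(I-Q)u_i\|^2+\sum_{i\ge c}(\mu-\lambda_i)\|Qu_i\|^2 .$$
It then bounds the weights, and identifies the remaining unweighted sum with $\frac12\|E-Q\|^2$. Vu & Lei (2013) work with canonical angles and the identities
$$\|E(I-Q)\|^2=\|(I-E)Q\|^2=\tfrac12\|E-Q\|^2 .$$
The argument in Frank et al. (2011) splits $X=E-Q$ into blocks, shows $X^2\preceq EXE-(I-E)X(I-E)$, and pairs this with $|K-\mu I|$.

These proofs are already short, but each divides the shortfall into pieces, estimates their sizes, and reassembles them into a norm by an identity for projectors. Our proof has no such estimate or reassembly. Its only termwise step is the sign check in Lemma 1, and the norm arises by expanding a square. A reader who knows that leading eigenvectors solve the spectral relaxation needs only Section 4.

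**What remains** The two inequalities we use are both contained in Theorem 2, so every complete proof of the theorem establishes them.

First, let $K$ and $\tilde K$ be centered projectors of rank $c-1$. Then $E=K$, $\tilde E=\tilde K$ and $g=\tilde g=1$, so (3) is an equality. The theorem is then exactly the triangle inequality in (4).

Second, the statement $\gamma\ge0$, without which (2) has no meaning, implies Lemma 1. Take $M,E,Q$ as in the lemma, of size $n$ and with $r<n$ (the case $r=n$ is trivial). Let the columns of $V$ be an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^{n+1}$. Choose $s$ with $M+sI\succeq0$, and for $t>0$ set
$$c=r+1,\qquad K=V(M+sI+tE)V^\top,\qquad \tilde K=VQV^\top .$$
These are centered kernel matrices with positive eigengaps, and $g\gamma=\langle M+tE,E-Q\rangle$. Letting $t\to0$ gives the lemma.

## 6 Rich Label Kernels

Song et al. (2007a) also cluster with label kernels $L=PAP^\top$, where $A\succeq0$ encodes a chain, a ring or a hierarchy. They announce their bound for k-means, that is, $A=I$, and it does not carry over literally. For example, take three clusters of equal size, $K=HPP^\top H$, and their chain kernel
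$$A=\begin{pmatrix}2&1&0\\1&2&1\\0&1&2\end{pmatrix}.$$
Then $g=1$, $\mathcal D^\circ=2$ and $\mathcal D=\operatorname{tr}A-\frac13\mathbf 1^\top A\mathbf 1=\frac83$, so $\delta<0$.

The proof does carry over, because the equality in (3) needs only $\|Q\|=\|E\|$. Suppose $C=HPAP^\top H$ and $\tilde C=H\tilde PA\tilde P^\top H$ are nonzero, and let $a,\tilde a\in\mathbb R^m$ list their eigenvalues in nonincreasing order. Let $u_i$ and $\tilde u_i$ be ordered orthonormal eigenbases of $K$ and $\tilde K$. Now set
$$E=\sum_i a_iu_iu_i^\top,\qquad F=\sum_i a_i\tilde u_i\tilde u_i^\top,\qquad \tilde E=\sum_i\tilde a_i\tilde u_i\tilde u_i^\top,$$
and
$$g=\min_{i:\,a_i>a_{i+1}}\frac{\lambda_i-\lambda_{i+1}}{a_i-a_{i+1}},$$
with $\tilde g$ defined likewise from $\tilde\lambda$ and $\tilde a$.

**Theorem 3** *Suppose $C,\tilde C\ne0$ and $g,\tilde g>0$. Put $\delta=\langle K,E-C\rangle/g$, $\tilde\delta=\langle\tilde K,\tilde E-\tilde C\rangle/\tilde g$ and $\gamma=\langle K,E-F\rangle/g$. These numbers are nonnegative, and*
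$$\|C-\tilde C\|\le\sqrt{2\delta}+\sqrt{2\tilde\delta}+\sqrt{2\gamma}+\|a-\tilde a\|_2 .$$

**Proof** By the choice of $g$, the eigenvalues $\nu_i=\lambda_i-ga_i$ of $K-gE$ remain in order. Writing $E_j=\sum_{i\le j}u_iu_i^\top$, we have
$$K-gE=\nu_mI+\sum_{j<m}(\nu_j-\nu_{j+1})E_j .$$
Let $Q$ be symmetric with eigenvalues $a$. Then $\operatorname{tr}Q=\operatorname{tr}E$, and Lemma 1 applied to the matrix $Q$ and the projector $E_j$ gives
$$\langle E_j,Q\rangle\le a_1+\dots+a_j=\langle E_j,E\rangle .$$
Hence $\langle K-gE,E-Q\rangle\ge0$. Since $\|Q\|=\|E\|$, inequality (3) follows as before. Apply it to $Q=C$ and $Q=F$, and apply its counterpart for $\tilde K$ to $Q=\tilde C$. The triangle inequality along $C,E,F,\tilde E,\tilde C$ finishes the proof, since $\|F-\tilde E\|=\|a-\tilde a\|_2$. ∎

For $A=I$, both $a$ and $\tilde a$ consist of $c-1$ ones followed by zeros, and Theorem 3 reduces to Theorem 2.

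## 7 Conclusion

For projector kernels, the perturbation bound of Song et al. is the triangle inequality. Any other kernel with a positive eigengap is a multiple of its principal projector plus a matrix for which that projector is still optimal. Adding such a matrix can only increase the right side of the bound, so the general case follows.
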